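# A Finite-Sample Wilks Theorem for Monotone Queries in Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies confidence limits for queries in Boolean networks whose tables are learned from complete data. We show that qualitative signs turn Wilks' theorem into an inequality that holds for any number of parameters and any sample sizes. Suppose a query is multilinear and monotone in $d$ binomial parameters, with sample sizes fixed in advance. Allow $Cr^2$ observations per parameter to be relabeled, where $C$ is an absolute constant and $r\ge2$, and maximize the query over all parameters with deviance at most $r^2$. The result falls below the true value with probability at most the normal tail $\Phi(-r)$, and this bound is attained asymptotically. The theorem extends to increasing queries in networks with positive influences, once each table is replaced by its running maximum. For independently drawn records, a further $C\log(2d/\eta)$ relabelings give error at most $\Phi(-r)+\eta$. With ambiguous influences, coverage can be arbitrarily close to zero.

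## 1 Introduction

Qualitative probabilistic networks describe dependencies by signs [18], and semi-qualitative networks mix signs with numbers. De Campos and Cozman [3] asked how such knowledge should be combined with data. They considered constrained maximum likelihood (see also [4]) and a constrained version of the Imprecise Dirichlet Model (IDM) [16]. The second method yields a set of networks, over which a query is optimized by multilinear programming. The resulting intervals shrink like $1/n$ with $n$ observations, while sampling error is of order $1/\sqrt n$. So they leave open how far the answer may be from the truth.

The classical answer is Wilks' theorem [19]: optimize the query over a likelihood region whose size is set by a $\chi^2$ law with *one* degree of freedom. Madansky [7] and Myhre and Saunders [9] applied it to system reliability. This is a large-sample method, as are the error bars of Van Allen, Greiner and Hooper [15] for Bayesian networks. Extensions to many parameters require the dimension to be small relative to the sample size [10, 13], and the $\chi^2$ law can fail otherwise [14].

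Methods with guaranteed coverage have other costs. A joint confidence region for $d$ parameters pays for $d$ degrees of freedom. Universal inference [17] is conservative even asymptotically. Buehler limits [2, 6] are exact, but are defined implicitly, through tail probabilities over the entire sample space. Explicit intervals that are both valid and asymptotically efficient are known for a single bounded mean [8]. A network query, however, is a polynomial of high degree in many parameters, and is usually neither convex nor concave.

We show that monotonicity is enough to make Wilks' threshold valid without asymptotics. The price is a fixed number of relabeled observations per parameter. With fixed sample sizes, this number depends only on the confidence level. We know of no earlier result of this kind, even for reliability polynomials.

Section 2 defines the confidence limits, and Section 3 defines the queries. Section 4 proves the central Gaussian inequality, and Section 5 derives the coverage theorem. Section 6 shows that the threshold is sharp and that neither the relabeling nor the signs can be dropped.

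## 2 Networks, data and likelihood limits

All variables take values in $\{0,1\}$. Each node of an acyclic digraph has a table that gives the probability of the value 1 for each configuration of its parents. The influences on a node are *positive* when its table is nondecreasing in the parents. A node is *numeric* if its table is known, and *learned* otherwise.

A *row* is a learned node together with a configuration of its parents. There are $d$ rows. Row $i$ has an unknown success probability $\theta_i$, where a success is the value 1 unless we say otherwise. The data give $X_i$ successes in $n_i$ observations of the row, and $\hat\theta_i=X_i/n_i$. We consider two sampling schemes.

- *Fixed totals.* The $n_i$ are chosen in advance, and the $X_i$ are independent binomial variables.
- *Independent records.* The counts come from a fixed number of independent complete records drawn from the network, as in [3]. Here the $n_i$ are random.

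Write $K(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For $s\ge0$, the *padded deviance* of $p\in[0,1]^d$ is

$$D_s(p)=\sum_{i:\,n_i>0}2n_i\min\{K(q,p_i):\ q\in[0,1],\ |q-\hat\theta_i|\le s/n_i\}. \tag{1}$$

For $s=0$ this is the usual likelihood ratio statistic. In general, up to $s$ observations in each row may be relabeled at no cost. The range of $q$ contains the IDM interval $[X_i/(n_i+s),(X_i+s)/(n_i+s)]$, but is larger.

The *upper likelihood limit* for a function $g$ of the parameters is

$$U=\sup\{g(p):\ D_s(p)\le r^2\}. \tag{2}$$

We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm, and $x_-=\max(-x,0)$. Inequalities and negative parts of vectors are taken coordinatewise.

## 3 Monotone queries

A function is *multilinear* if it is affine in each coordinate. Let $p^{j\leftarrow0}$ be the vector $p$ with coordinate $j$ set to zero.

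**Definition** A *monotone query* is a nondecreasing function $g:[0,1]^d\to\mathbb R$ that is the maximum of finitely many multilinear functions, and has the following property. At every $p$, some function $f$ attaining the maximum satisfies

$$\partial_if(p)\ge0\ \text{ for all } i,\qquad \partial_if(p^{j\leftarrow0})\ge0\ \text{ for all } j<i. \tag{3}$$

**Example 1** Every nondecreasing multilinear function is a monotone query. This includes the reliability of any coherent system with independent components.

**Example 2** Suppose all variables except $Q$ are observed. After cancelling common factors, the posterior odds of $Q$ are a ratio $F/H$ of two products of table entries. Only the row of $Q$ appears in both, and it does so through complementary entries. We can therefore choose which value counts as a success in each row so that $F$ is nondecreasing and $H$ is nonincreasing. For every $c\ge0$, the function $F-cH$ is then a monotone query.

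When learned nodes lie downstream of other learned nodes, an expectation need not be monotone on the whole cube, because $p$ may violate the stated influences. To handle this, let $p^\uparrow$ be the *running maximum* of $p$. Its entry for a node and a parent configuration $x$ is the largest entry of $p$ for that node over configurations $x'\le x$.

**Proposition 1** *Suppose all influences in the true network are positive, and let $Y$ be a nondecreasing function of its variables. Number the rows in topological order. Then $g(p)=E_{p^\uparrow}[Y]$ is a monotone query, and $g(\theta)=E_\theta[Y]$.*

**Proof** The last claim holds because $\theta^\uparrow=\theta$.

Suppose that $a\le b$ and that the tables in $b$ are nondecreasing. Generate both networks in topological order, using the same uniform variable at each node. By induction, every variable is at least as large under $b$ as under $a$. Hence $E_a[Y]\le E_b[Y]$. In particular, $g$ is nondecreasing.

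Let $\pi$ map each row to a row of the same node with a smaller or equal parent configuration, and put $f_\pi(p)=E_{p\circ\pi}[Y]$. Each joint probability has one factor per node, so $f_\pi$ is multilinear. Since $p\circ\pi\le p^\uparrow$, we have $f_\pi\le g$. At a given $p$, choose $\pi$ with $p\circ\pi=p^\uparrow$, so that $f_\pi(p)=g(p)$.

Let row $i$ belong to node $A$. The derivative $\partial_if_\pi(p)$ is a sum over those assignments to the nodes preceding $A$ that lead to the use of $p_i$. Each term is the probability of the assignment, multiplied by the change in the expectation of $Y$ when $A$ is switched from 0 to 1. This change is nonnegative by the same coupling, because all later tables are nondecreasing. Setting $p_j=0$ for some $j<i$ affects only the probabilities of the assignments, which remain nonnegative. This proves (3). □

The running maximum has no effect when all points of the likelihood region satisfy the influences. It can make the limit conservative when a poorly sampled row lies below well-sampled ones.

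## 4 A Gaussian inequality

We will split a standard Gaussian vector into two parts. The first is a random walk that always moves orthogonally to the gradient of the query, and so nearly preserves a lower bound on its value. The second collects the discarded steps. Its covariance has trace one, which is the source of the single degree of freedom.

Motion constrained to tangent hyperplanes appears in the stochastic representation of mean curvature flow [12]. A related process was used by Klartag [5] to bound Gaussian neighborhoods of complex varieties. Here the curvature is controlled by (3).

We start with the discarded part.

**Lemma 2** *Let $N$ be a centered Gaussian vector whose covariance matrix has nonnegative entries and trace one. Then $P(\|N_-\|>r)\le\Phi(-r)$ for every $r\ge2$.*

**Proof** Put $x=r^2$. For nonnegative weights $\lambda$, let $T(\lambda)=P(\sum_j\lambda_j\xi_j^2>x)$, where the $\xi_j$ are independent standard normal variables. We use the following theorem [1, 11]: if $\lambda$ is majorized by $\mu$ and $x>2\sum_j\lambda_j$, then $T(\lambda)\le T(\mu)$.

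Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix. By the Perron–Frobenius theorem, $\lambda_1$ has a nonnegative eigenvector. Now $\|N_-\|$ is the distance from $N$ to the nonnegative orthant, so it is at most the distance to the ray through that eigenvector. In the eigenbasis this gives

$$\|N_-\|^2\le\lambda_1(\xi_1)_-^2+\sum_{j\ge2}\lambda_j\xi_j^2.$$

Conditioning on the sign of $\xi_1$, we see that it suffices to prove

$$T(\lambda_1,\lambda_2,\dots)+T(\lambda_2,\lambda_3,\dots)\le T(1)=2\Phi(-r). \tag{4}$$

If $\lambda_1\le1/2$, both terms are at most $T(\frac12,\frac12)=e^{-x}$. This is enough, because for $r\ge2$,

$$\Phi(-r)\ge\frac{r}{1+r^2}\,\frac{e^{-r^2/2}}{\sqrt{2\pi}}\ge e^{-r^2}.$$

If $\lambda_1\ge1/2$, the left side of (4) is at most $T(\lambda_1,1-\lambda_1)+T(0,1-\lambda_1)$. Polar coordinates give

$$T(a,b)=E\exp\Big(-\frac{x}{2(a\cos^2\omega+b\sin^2\omega)}\Big),$$

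where $\omega$ is a uniform angle. The function $y\mapsto e^{-x/(2y)}$ is convex on $[0,x/4]$, which contains $[0,1]$. Our bound is therefore convex in $\lambda_1\in[\frac12,1]$. It is at most $2e^{-x}$ at $\lambda_1=\frac12$, and equals $T(1)$ at $\lambda_1=1$. □

**Theorem 3** *Let $g$ be a monotone query, $\theta\in(0,1)^d$, and $Z$ a standard Gaussian vector in $\mathbb R^d$. For each $i$, let $w_i:\mathbb R\to[0,\infty)$ be convex and nonincreasing, with $E[w_i(Z_i)]\le(1-\theta_i)/\theta_i$. Define $\varphi(z)_i=1/(1+w_i(z_i))$ and*

$$\Psi(z)=\max\{g(\varphi(z+u)):\ u\ge0,\ \|u\|\le r\}.$$

*If $r\ge2$, then $P(\Psi(Z)<g(\theta))\le\Phi(-r)$.*

**Proof** We may assume that each $w_i$ is smooth, with bounded derivatives of every positive order. To see this, replace $w_i$ by a supporting line on $(-\infty,-k]$, and then average $w_i(z+y)$ against a smooth density on $y\in[0,1/k]$. The new functions lie below $w_i$, satisfy the hypotheses, and converge locally uniformly as $k\to\infty$. The corresponding functions $\Psi$ converge pointwise, and Fatou's lemma transfers the bound.

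*A differential inequality.* For $t\in[0,1]$ and a standard normal $\xi$, put

$$w_i(t,z)=E\big[w_i(z+\sqrt{1-t}\,\xi)\big],\qquad \varphi_i(t,z)=\frac1{1+w_i(t,z)}.$$

Primes denote derivatives in $z$. We have $\partial_tw_i=-w_i''/2$, $w_i''\ge0$ and $\varphi_i'\ge0$. Differentiating gives

$$\partial_t\varphi_i=\frac{\varphi_i'^2}{\varphi_i}-\frac{\varphi_i''}2=\frac{\varphi_i^2w_i''}2\ge0. \tag{5}$$

Fix $(t,z)$ with $z\in\mathbb R^d$. Choose $f$ as in (3) at the point $p=\varphi(t,z)$, and put $F=f\circ\varphi$ and $a_i=\partial_if(p)$. The gradient $b=\nabla_zF$ has entries $b_i=a_i\varphi_i'\ge0$. Write $b=\|b\|\nu$ with $\nu$ a nonnegative unit vector, chosen arbitrarily if $b=0$. Put $\Pi=I-\nu\nu^{\mathsf T}$. We claim that, at $(t,z)$,

$$\partial_tF+\tfrac12\operatorname{tr}(\Pi\,\nabla_z^2F)\ge0. \tag{6}$$

By multilinearity,

$$\tfrac12\operatorname{tr}(\Pi\,\nabla_z^2F)=\tfrac12\sum_i(1-\nu_i^2)a_i\varphi_i''-\sum_{j<i}\nu_i\nu_j\varphi_i'\varphi_j'\,\partial_i\partial_jf.$$

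For $j<i$, condition (3) gives $p_j\,\partial_i\partial_jf=a_i-\partial_if(p^{j\leftarrow0})\le a_i$. The last sum is therefore at most

$$\sum_j\nu_j\frac{\varphi_j'}{\varphi_j}\sum_{i>j}\nu_ib_i\ \le\ \sum_j\nu_j\frac{\varphi_j'}{\varphi_j}\|b\|(1-\nu_j^2)\ =\ \sum_j(1-\nu_j^2)a_j\frac{\varphi_j'^2}{\varphi_j}.$$

By (5), the left side of (6) is at least $\sum_i\nu_i^2a_i\,\partial_t\varphi_i\ge0$, as claimed.

*The walk.* Fix an integer $J$ and put $h=1/J$. Take standard Gaussian vectors $\xi_k$ and standard normal scalars $\beta_k$, all independent, for $0\le k<J$. Start at $M_0=0$. Let $F_k,\nu_k,\Pi_k$ be the objects chosen above at $(kh,M_k)$, with ties broken by a fixed rule. Define

$$M_{k+1}=M_k+\sqrt h\,\Pi_k\xi_k,\qquad N=\sqrt h\sum_{k<J}\beta_k\nu_k.$$

Given the past, $\Pi_k\xi_k+\beta_k\nu_k$ is a standard Gaussian vector. Hence $Z=M_J+N$ is standard Gaussian too.

The walk does not depend on the $\beta_k$. Given all the $\xi_k$, the vector $N$ is thus centered Gaussian with covariance $h\sum_k\nu_k\nu_k^{\mathsf T}$. This matrix has nonnegative entries and trace one. By Lemma 2,

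$$P(\|N_-\|>r)\le\Phi(-r). \tag{7}$$

Let $V_k=g(\varphi(kh,M_k))$. The hypothesis on the means gives $\varphi(0,0)\ge\theta$, so $V_0\ge g(\theta)$. The function $F_k$ lies below $g\circ\varphi$ everywhere and equals it at $(kh,M_k)$. Its derivatives up to order three are bounded, uniformly in $k$ and $J$. Since $\Pi_k\nabla_zF_k=0$ at $(kh,M_k)$, Taylor's theorem gives

$$V_{k+1}-V_k\ge h\Big(\partial_tF_k+\tfrac12\xi_k^{\mathsf T}\Pi_k(\nabla_z^2F_k)\Pi_k\xi_k\Big)-O\big(h^{3/2}(1+\|\xi_k\|^3)\big).$$

The implied constant may depend on $g$ and the $w_i$, but not on $J$. By (6), the first term has nonnegative conditional mean. Its centered parts are martingale differences with total variance $O(h)$. The remainders have total expectation $O(\sqrt h)$. Consequently, for every $\delta>0$,

$$P(V_J<g(\theta)-\delta)\to0\quad\text{as }J\to\infty.$$

Finally, $Z+N_-\ge M_J$. Thus $\Psi(Z)\ge V_J$ whenever $\|N_-\|\le r$. By (7),

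$$P(\Psi(Z)<g(\theta)-\delta)\le\Phi(-r)+P(V_J<g(\theta)-\delta).$$

The left side does not depend on $J$. Let $J\to\infty$, and then $\delta\to0$. □

## 5 Coverage for binomial data

We cannot simply replace the counts by Gaussian variables, because approximation errors would accumulate over the rows. Instead, we construct functions $w_i$ that can be compared with the counts for every outcome, however extreme.

### 5.1 A single row

For $\theta\in(0,1)$, write $\tau(\theta)=\sqrt{\theta(1-\theta)}$. Consider the interval $\{q\in[0,1]:2K(q,\theta)\le y^2\}$. Let $R_\theta(y)$ be its right endpoint if $y\ge0$, and its left endpoint if $y<0$. Then $R_\theta(y)$ is nondecreasing in both $y$ and $\theta$.

**Lemma 4** *For all $y$, $|R_\theta(y)-\theta-\tau(\theta)y|\le y^2$.*

**Proof** Put $\tau=\tau(\theta)$ and $\delta=|q-\theta|$. Taylor's theorem gives $2K(q,\theta)=\delta^2/(x(1-x))$ for some $x$ between $q$ and $\theta$, and $|x(1-x)-\tau^2|\le\delta$. Thus $2K\le y^2$ implies $\delta^2\le y^2(\tau^2+\delta)$, and hence $\delta\le\tau|y|+y^2$.

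The reverse bound is trivial if $|y|\ge\tau$. Otherwise take $\delta=\tau|y|-y^2\le\tau^2/4$. Both points $\theta\pm\delta$ lie in $(0,1)$ and satisfy $2K\le\delta^2/(\tau^2-\delta)\le y^2$. □

In the next lemma, $m$ is a reference sample size and $n$ is the actual one.

**Lemma 5** *There is an absolute constant $C_0$ with the following property. For every $\theta\in(0,1)$ and $m>0$, there is a positive, convex, nonincreasing function $w$ with $E[w(\xi)]\le(1-\theta)/\theta$ for standard normal $\xi$, such that $\varphi=1/(1+w)$ satisfies*

$$R_{\varphi(z)}\Big(\frac{-u}{\sqrt n}\Big)\le R_\theta\Big(\frac{z-u}{\sqrt n}\Big)+\frac{C_0(1+u^2+\Delta^2)}n \tag{8}$$

*for all $n\ge1$, $z\in\mathbb R$ and $u\ge0$, where $\Delta=|\sqrt n-\sqrt m|$.*

**Proof** If $\Delta>\sqrt n/2$, then (8) is trivial for $C_0\ge4$. So we need only check it when $n/4\le m\le9n/4$.

Put $\tau=\tau(\theta)$ and $v=m\tau^2$. We take $w=\frac{1-\theta}\theta e^{-\zeta}$, where $\zeta$ is concave and nondecreasing and $E[e^{-\zeta(\xi)}]\le1$. Such a $w$ has the required shape and mean, and $\operatorname{logit}\varphi=\operatorname{logit}\theta+\zeta$.

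We use two facts. First, if $\operatorname{logit}p=\operatorname{logit}\theta+c$ with $|c|\le1$, then

$$p\le\theta+\tau^2(c+c^2),\qquad \tau(p)\ge\tau(1-|c|/2). \tag{9}$$

Indeed, the logarithm of the derivative of the logistic function is 1-Lipschitz. This gives $p\le\theta+\tau^2(e^c-1)$ and $\tau(p)\ge\tau e^{-|c|/2}$.

Second, (8) holds whenever

$$z\le-1\quad\text{and}\quad\zeta(z)\le-z^2/16. \tag{10}$$

To see this, let $q=R_\theta((z-u)/\sqrt n)$. If $q<\varphi(z)$, then

$$\frac{z^2(1+u)^2}{2n}\ge K(q,\theta)=\int_q^\theta(\operatorname{logit}\theta-\operatorname{logit}x)\,dx\ge(\varphi(z)-q)\frac{z^2}{16}.$$

So in all cases $\varphi(z)\le q+8(1+u)^2/n$, and the left side of (8) is at most $\varphi(z)$.

*Large variance.* Put $\kappa=21$ and $a=\sqrt v/\kappa$. Let $\psi(y)=y-\kappa y^2$ for $y\le1/(2\kappa)$, and continue $\psi$ as a constant beyond that point. Define the concave nondecreasing function

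$$\zeta_0(z)=\psi(z/\sqrt v)-\tfrac14(z+a/2)_-^2.$$

For $v\ge8\kappa$ we have $E[e^{-\zeta_0(\xi)}]\le1+C_1/v$, with $C_1$ absolute. Indeed, $-\psi(y)\le-y+\kappa y^2$ everywhere, and

$$E\big[e^{-\xi/\sqrt v+\kappa\xi^2/v}\big]=(1-2\kappa/v)^{-1/2}e^{1/(2v-4\kappa)}=1+O(1/v).$$

The second term of $\zeta_0$ is active only for $\xi<-a/2$, and this range contributes at most $\int_{a/2}^\infty e^{x-x^2/8}dx=O(1/v)$.

Set $v_0=\max(\kappa^2,\kappa C_1)$. For $v\ge v_0$, take $\zeta=\gamma+\zeta_0$ with $\gamma=C_1/v$. Then $E[e^{-\zeta(\xi)}]\le1$, $\gamma\le1/\kappa$ and $a\ge1$.

If $z\le-a$, then $\gamma+\psi(z/\sqrt v)\le0$ and $(z+a/2)_-\ge|z|/2$, so (10) holds. For $z\ge a/2$, the left side of (8) is constant in $z$ and the right side is nondecreasing. It remains to treat $-a\le z\le a/2$.

In this range put $y=z/\sqrt v$ and $c=\gamma+y-\kappa y^2$. Then $\zeta(z)\le c$ and $|c|\le\gamma+2|y|\le1$. Replace $\varphi(z)$ by the larger point with logit shift $c$. Lemma 4 and (9) bound the left side of (8) by

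$$\theta+\tau^2(c+c^2)-\frac{\tau u}{\sqrt n}+\frac{\tau|c|u}{2\sqrt n}+\frac{u^2}n\ \le\ \theta+\tau^2(c+2c^2)-\frac{\tau u}{\sqrt n}+\frac{2u^2}n.$$

We have $2c^2\le\gamma+16y^2$, $\tau^2y^2=z^2/m$ and $\tau^2\gamma=C_1/m$. So the left side of (8) is at most

$$\theta+\frac{\tau z}{\sqrt m}-\frac{\tau u}{\sqrt n}-\frac{5z^2}m+\frac{2C_1}m+\frac{2u^2}n.$$

Lemma 4 also gives

$$R_\theta\Big(\frac{z-u}{\sqrt n}\Big)\ge\theta+\frac{\tau z}{\sqrt n}-\frac{\tau u}{\sqrt n}-\frac{9z^2}{2m}-\frac{2u^2}n.$$

Since $\tau\le1/2$,

$$\Big|\frac{\tau z}{\sqrt m}-\frac{\tau z}{\sqrt n}\Big|\le\frac{z^2}{4m}+\frac{\Delta^2}{4n}.$$

On subtracting, the terms in $z^2$ have a negative total. What remains is at most $(8C_1+4u^2+\Delta^2)/n$, which proves (8).

*Small variance.* For $v<v_0$, take $\zeta(z)=\frac12-z_-^2/4$. Then $E[e^{-\zeta(\xi)}]=e^{-1/2}(1+\sqrt2)/2<1$. For $z\le-2$, condition (10) holds. For $z>-2$, inequality (9) gives $\varphi(z)\le\theta+\tau^2$, while

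$$R_\theta\Big(\frac{z-u}{\sqrt n}\Big)\ge\theta-\frac{\tau(2+u)}{\sqrt n}-\frac{(2+u)^2}n.$$

As $\tau^2\le4v_0/n$, inequality (8) follows. □

### 5.2 The main theorem

**Theorem 6** *There is an absolute constant $C$ such that the following holds for every $d$, every monotone query $g$, every $\theta\in[0,1]^d$, all sample sizes, and every $r\ge2$.*

*(a) With fixed totals, if $s\ge Cr^2$, then*

$$P\big(U<g(\theta)\big)\le\Phi(-r).$$

*(b) With independent records, if $0<\eta<1$ and $s\ge C\big(r^2+\log(2d/\eta)\big)$, then*

$$P\big(U<g(\theta)\big)\le\Phi(-r)+\eta.$$

**Proof** There are finitely many possible data sets, so $P_\theta(U<g(\theta))$ is lower semicontinuous in $\theta$. We may therefore assume $\theta\in(0,1)^d$.

We generate the data from a standard Gaussian vector $Z$. Let $X_i$ be the $\Phi(Z_i)$-quantile of the binomial law with parameters $n_i$ and $\theta_i$. For independent records, do this node by node in topological order. The earlier nodes determine $n_i$, and the $X_i$ successes are placed uniformly at random among the records in that row. These placements and the numeric nodes use randomness independent of $Z$. In both schemes the data have the correct law.

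Zubkov and Serov [20] proved that a binomial variable $X$ with parameters $n$ and $\theta$ satisfies, for $1\le k<n$,

$$P(X\le k-1)\le\Phi\Big(\operatorname{sign}(k/n-\theta)\sqrt{2nK(k/n,\theta)}\Big).$$

Apply this with $k=X_i+1$. For every row with $n_i>0$, we obtain

$$R_{\theta_i}(Z_i/\sqrt{n_i})\le\hat\theta_i+1/n_i. \tag{11}$$

When $X_i+1\ge n_i$, this inequality is trivial.

Let $m_i=E[n_i]$ and $\Delta_i=|\sqrt{n_i}-\sqrt{m_i}|$. Take $w_i$ from Lemma 5 with $m=m_i$. If $m_i=0$, the row is never observed and we take $w_i=0$. The functions $w_i$ are not random. By Theorem 3, with probability at least $1-\Phi(-r)$ there is $u\ge0$ such that $\|u\|\le r$ and $p=\varphi(Z+u)$ satisfies $g(p)\ge g(\theta)$.

Suppose this event occurs, and suppose also that

$$s\ge1+C_0\big(1+r^2+\max_i\Delta_i^2\big). \tag{12}$$

For each observed row, put $q_i=R_{p_i}(-u_i/\sqrt{n_i})$. Then $q_i\le p_i$ and $2n_iK(q_i,p_i)\le u_i^2$. By (8) and (11), $q_i\le\hat\theta_i+s/n_i$.

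Now replace $p_i$ by $\max(p_i,\hat\theta_i)$ and $q_i$ by $\max(q_i,\hat\theta_i)$. This does not increase $K(q_i,p_i)$ or decrease $g(p)$, and it makes $q_i$ feasible in (1). Hence $D_s(p)\le\|u\|^2\le r^2$, so $U\ge g(\theta)$.

With fixed totals every $\Delta_i$ is zero, so (12) holds for a suitable $C$. This proves (a).

With independent records, $n_i$ is binomial with mean $m_i$. The Chernoff bounds, together with $k\log(k/m)-k+m\ge(\sqrt k-\sqrt m)^2$, give $P(\Delta_i>x)\le2e^{-x^2}$. Thus $\max_i\Delta_i^2\le\log(2d/\eta)$ with probability at least $1-\eta$, and (12) then holds. This proves (b). □

Lower limits follow by symmetry. For a nondecreasing multilinear $g$, apply the theorem to $p\mapsto-g(1-p)$. In Proposition 1, use running minima. With fixed totals, the two-sided interval misses the truth with probability at most

$$2\Phi(-r)=P(\chi_1^2>r^2),$$

which is exactly the value in Wilks' theorem. Taking $r=2$ gives coverage above 95%.

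In Example 2, apply the theorem to $F-cH$, where $c$ is the true value of the odds, assumed finite. It follows that the supremum of $F/H$ over the likelihood region has the same guarantee, if we read the ratio as infinite when $H=0$. The full evidence need not occur in any record.

**Example 3** Let $g(p)=\prod_ip_i$, with all totals equal to $n$. By Pinsker's inequality, each point of the likelihood region satisfies

$$|p_i-\hat\theta_i|\le\frac sn+\frac{u_i}{2\sqrt n}\quad\text{for some }u\ge0\text{ with }\|u\|\le r. \tag{13}$$

If all $\hat\theta_i\ge1/2$, it follows that

$$\log\frac U{g(\hat\theta)}\le r\sqrt{\frac dn}+\frac{2sd}n.$$

At a fixed confidence level, the relative margin is therefore small once $n\gg d$. A joint likelihood region needs $r^2$ of order $d$. For estimates near $3/4$, say, its margin is small only when $n\gg d^2$.

## 6 The threshold, the padding and the signs

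**Theorem 7** *Fix $r>0$, and suppose the totals are fixed.*

*(a) Let $g$ be fixed and differentiable at $\theta\in(0,1)^d$, with nonzero gradient. If all $n_i/n$ tend to positive limits as $n\to\infty$, and $s=o(\sqrt n)$, then $P(U<g(\theta))\to\Phi(-r)$.*

*(b) For every $s<1/4$, there are nondecreasing multilinear queries and totals for which coverage is arbitrarily close to zero.*

*(c) For every $\delta>0$ there is a $d$ with the following property. For every sequence $s=o(\sqrt n)$ and all large $n$, some network with $d$ learned roots, each observed $n$ times, and one numeric child $Q$ has $P(U\ge g(\theta))\le\delta$ for the query $g(p)=P_p(Q=1)$.*

**Proof** (a) This is the classical calculation [19]. Put $\sigma^2=\sum_i(\partial_ig(\theta))^2\tau(\theta_i)^2/n_i$. The likelihood region lies within $O_P(n^{-1/2})$ of $\theta$, and the padding moves its boundary by $o(n^{-1/2})$. Expanding $K$ to second order gives

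$$U=g(\theta)+\nabla g(\theta)\cdot(\hat\theta-\theta)+r\sigma+o_P(\sigma).$$

The central limit theorem gives the claim.

(b) Take $g(p)=\prod_ip_i$, $\theta_i=1/2$ and $n_i=1$. Let $k$ be the number of failures. By (13) and the inequality of arithmetic and geometric means, $U\le(s+r/(2\sqrt k))^k$. As $d\to\infty$, we have $k/d\to1/2$ in probability. Since $s<1/4$, the probability that $U<2^{-d}=g(\theta)$ tends to one.

(c) Put $\ell(x)=\log\max(|1+\varepsilon x|,1/2)$. This function is $2\varepsilon$-Lipschitz, and $E[\ell(\xi)]=-\varepsilon^2/2+O(\varepsilon^3)$ for standard normal $\xi$. Fix $\varepsilon>0$ so that this mean is negative. Then choose $d$ so that, for independent standard normal $\xi_i$,

$$P\Big(\sum_{i=1}^d\ell(\xi_i)+2\varepsilon r\sqrt d<0\Big)>1-\delta.$$

Let all roots have $\theta_i=1/2$, and define

$$f(p)=\prod_{i=1}^d\big(1+\varepsilon\sqrt n\,(2p_i-1)\big),\qquad g(p)=\frac12+\frac{f(p)}{2(1+\varepsilon\sqrt n)^d}.$$

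The values of $g$ on $\{0,1\}^d$ lie in $[0,1]$. Use them as the table of $Q$. By multilinearity, $P_p(Q=1)=g(p)$.

Put $Y_i=\sqrt n\,(2\hat\theta_i-1)$. By (13), every $p$ in the likelihood region satisfies

$$\log|f(p)|\le\sum_i\ell(Y_i)+2\varepsilon\big(r\sqrt d+2sd/\sqrt n\big).$$

As $n\to\infty$, the vector $Y$ converges in law to a standard Gaussian vector. For large $n$, the right side is thus negative with probability at least $1-\delta$. Since $f(\theta)=1$, this implies $U<g(\theta)$. □

Part (a) shows that the bound $\Phi(-r)$ in Theorem 6 cannot be lowered. Its proof also shows that the limits have the usual efficient margin $r\sigma$ to first order. In part (c), for large $n$, the influence of each root on $Q$ changes sign with the values of the other roots. That example applies to independent records as well, because the totals of root nodes are not random.

## 7 Conclusion

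We have obtained three results on the combination of signs and data.

First, for monotone queries with fixed totals and $r\ge2$, the padded likelihood limit has at least its nominal coverage. This holds in every dimension and at every sample size, and the padding depends only on the confidence level.

Second, the result covers coherent systems, classification from complete evidence, and, through running maxima, increasing queries in networks with positive influences. With independent records, the number of parameters enters only through a logarithm in the padding, at the cost of an extra error $\eta$.

Third, the signs are essential. With ambiguous influences, no padding of order $o(\sqrt n)$ gives a positive coverage guarantee. Qualitative knowledge thus has a use beyond constraining estimates or priors: it can certify that a query may be treated as having one degree of freedom.

The constant $C$ produced by our proof is large, and we have not tried to optimize it. We have not determined whether the padding can be replaced by the IDM interval with $s=1$ or $s=2$. Nor do we know whether the running maximum, the logarithm in Theorem 6(b), or the restriction $r\ge2$ can be removed.

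## References

[1] N. K. Bakirov. Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. *Theory of Probability and Its Applications*, 40, 1995.

[2] R. J. Buehler. Confidence intervals for the product of two binomial parameters. *Journal of the American Statistical Association*, 52, 1957.

[3] C. P. de Campos and F. G. Cozman. Belief updating and learning in semi-qualitative probabilistic networks. *UAI*, 2005. arXiv:1207.1367.

[4] A. Feelders and L. C. van der Gaag. Learning Bayesian network parameters with prior knowledge about context-specific qualitative influences. *UAI*, 2005. arXiv:1207.1387.

[5] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *Journal of Geometric Analysis*, 28, 2018.

[6] Z. Li. Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711, 2026.

[7] A. Madansky. Approximate confidence limits for the reliability of series and parallel systems. *Technometrics*, 7, 1965.

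[8] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[9] J. M. Myhre and S. C. Saunders. On confidence limits for the reliability of systems. *Annals of Mathematical Statistics*, 39, 1968.

[10] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 1988.

[11] F. Roosta-Khorasani and G. J. Székely. Schur properties of convolutions of gamma random variables. *Metrika*, 78, 2015.

[12] H. M. Soner and N. Touzi. A stochastic representation for mean curvature type geometric flows. *Annals of Probability*, 31, 2003.

[13] V. Spokoiny. Parametric estimation. Finite sample theory. *Annals of Statistics*, 40, 2012.

[14] P. Sur, Y. Chen and E. J. Candès. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields*, 175, 2019.

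[15] T. Van Allen, R. Greiner and P. Hooper. Bayesian error-bars for belief net inference. *UAI*, 2001. arXiv:1301.2313.

[16] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58, 1996.

[17] L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *Proceedings of the National Academy of Sciences*, 117, 2020.

[18] M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44, 1990.

[19] S. S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9, 1938.

[20] A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57, 2013.
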